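# PERFECT TRACKING FOR SEMILINEAR PARABOLIC EQUATIONS BY BV-CONTROLS WITH VANISHING COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heat equation with an odd monotone nonlinearity $f$ is controlled through finitely many amplitudes multiplying fixed spatial profiles, each of which is smooth on its own open set and vanishes elsewhere. The total variation of the amplitudes is penalized with a weight $\alpha$. We ask whether, for every $L^2$ target, the optimal states converge to the target on the control region as $\alpha\to0$. The answer is negative if $f$ grows at most quadratically. If $f$ behaves like a power of order $p>2$ and the profiles are analytic, it is positive if and only if the profiles satisfy an explicit local asymmetry condition. One scalar control can then do as well as a distributed one. The criterion extends to smooth profiles in dimensions one and two, and in dimension three for $p<3$, but not for $p\ge3$. For regular profiles and regular targets whose residual leaves the span of the profiles, the optimal value is at least of order $\alpha^{(p-2)/(3p-3)}$. This order is attained in an example.

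**AMS subject classifications.** 35K58, 49J20, 49J45, 93B05

**Key words.** Bounded variation controls, semilinear parabolic equations, cheap control, tracking, saturation, scaling laws

## 1. Introduction.

We study the limit $\alpha\searrow0$ in the optimal control problem

$$
(\mathrm P_\alpha)\qquad \min_{u\in BV(0,T)^m}J_\alpha(u)=\frac12\|y_u-y_d\|^2_{L^2(Q)}+\sum_{j=1}^m\Big(\alpha\|u_j'\|_{\mathcal M(0,T)}+\frac{\beta_j}{2}\Big(\int_0^Tu_j\,dt\Big)^2\Big),
$$

in which the state $y_u$ is determined by

$$
\left\{\begin{array}{ll}
\partial_ty-\Delta y+f(y)=\displaystyle\sum_{j=1}^mu_j(t)g_j(x)&\text{in }Q=\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0&\text{in }\Omega.
\end{array}\right.\tag{1.1}
$$

The set $\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded Lipschitz domain, $y_0\in L^\infty(\Omega)$, $y_d\in L^2(Q)$, and $\beta_j\ge0$. The profiles $g_j$ live on disjoint open sets, whose union is denoted by $\omega$.

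This problem was introduced by Casas, Kruse, and Kunisch [7], who aimed at controls of simple structure that still track well. They derived optimality conditions and error estimates, and for $f=0$ they computed the tracking error as a function of the weight. We ask how small this error becomes as the weight tends to zero.

Since $m$ functions of time are used to match a function of space and time, one expects a positive limit for most targets. We confirm this for nonlinearities of at most quadratic growth. For growth of order $p>2$ it can fail completely. For instance, let

$$f(y)=y^3,\qquad m=1,\qquad g_1(x)=e^{x_1}+e^{2x_2}+\dots+e^{nx_n}.$$

Then the optimal states converge to $y_d$ in $L^2(Q)$ for every target, every initial state, and every domain.

For odd monotone $f$ of power growth $p>2$ and analytic profiles, Theorem 2.4 determines exactly when all targets are tracked in $\omega\times(0,T)$. There are two obstructions. One is a rigid motion that locally preserves some $|g_j|$. The other is a lack of independent functions among $|g_j|$ and the iterated scalar products of gradients formed from it. The theorem also covers smooth profiles if $n\le2$ or $p<3$.

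Such tracking is expensive. Suppose that the profiles and the target are regular and that $\partial_ty_d-\Delta y_d+f(y_d)$ leaves the span of the profiles. We show that an accuracy $\varepsilon$ then requires a total variation of order at least $\varepsilon^{-(4p-2)/(p-2)}$, and we give an example for each $p>2$ in which this order suffices. No upper rate is claimed for general targets.

For linear systems, the relation between the accuracy of cheap controls and the number of inputs goes back to [12]. Tracking of finitely many outputs of a linear parabolic equation is treated in [2]. In [16] it is shown that quadratic terms can allow a finite-dimensional system to track its full state in the weak relaxation metric. Vanishing total variation penalties for ordinary differential equations are considered in [6].

Our positive result builds on the saturation method of Jurdjevic and Kupka [11] and of Agrachev and Sarychev [1]. It was applied to parabolic equations in [10, 13], where several Fourier modes are used to reach a state at one prescribed time. From these works we take the idea that two large opposite impulses expose the leading term of $f$. Stone–Weierstrass arguments for saturation appear in [4].

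Starting from one profile $g$, this mechanism only generates functions of $g$, which is not enough for smooth $g$ when $n\ge2$. The new step is to let the impulses oscillate at the diffusion length, which produces functions of $|\nabla g|^2$ at no tracking cost. Squared gradients also arise, by conjugation, in bilinear control [5, 8, 9], whereas our control is additive. To our knowledge, the characterization of tracking in $L^2(Q)$ and the scaling law are new.

Section 2 collects the assumptions and states the main theorem. Its sufficiency part is proved in Section 3 and its necessity part in Section 4. The rate with respect to $\alpha$ is analyzed in Section 5. Section 6 gives examples, among them one showing that the restriction on smooth profiles cannot be removed.

## 2. Assumptions and Main Result.

Throughout, $f\in C^2(\mathbb R)$ is odd, $f'\ge0$, and one of the following conditions holds:

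$$|f(s)|\le C(1+s^2)\quad\forall s\in\mathbb R,\tag{2.1}$$

$$\lim_{s\to+\infty}s^{-p}f(s)=\kappa\in(0,\infty)\quad\text{for some }p>2.\tag{2.2}$$

The sets $\omega_1,\dots,\omega_m\subset\Omega$ are nonempty, open, and pairwise disjoint. Each $g_j\in L^\infty(\Omega)$ vanishes outside $\omega_j$, and in $\omega_j$ it is of class $C^\infty$ and has no zeros. We set $\omega=\bigcup_j\omega_j$ and $Q_\omega=\omega\times(0,T)$. Functions on $\omega_j$ or $Q_\omega$ are extended by zero.

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, $(\cdot,\cdot)$ and $(\cdot,\cdot)_Q$ for the scalar products of $L^2(\Omega)$ and $L^2(Q)$, and
$$s^{\langle p\rangle}=|s|^{p-1}s,\qquad \|u'\|_{\mathcal M}=\sum_j\|u_j'\|_{\mathcal M(0,T)}.$$

For a bounded initial datum and a bounded right-hand side $v$, the state equation has a unique bounded weak solution; see [17, Chapter 5]. Let $e^{t\Delta}$ be the Dirichlet heat semigroup. If $\partial_tz-\Delta z+cz=q$ with zero boundary values and bounded $c\ge0$, the comparison principle gives

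$$|z(t)|\le e^{t\Delta}|z(0)|+\int_0^te^{(t-s)\Delta}|q(s)|\,ds.\tag{2.3}$$

Since $f'\ge0$ and $f(0)=0$, this applies to states and to differences of states. In particular, the map $v\mapsto y$ is Lipschitz in $L^2(Q)$. Moreover, the $L^2(\Omega)$ distance between two solutions with the same right-hand side does not increase in time. We call this the *contraction property*.

Under (2.2), comparison with constants and the local Lipschitz continuity of $f$ yield

$$\|y\|_{L^\infty(Q)}\le C\big(1+\|y(0)\|_\infty+\|v\|_{L^\infty(Q)}^{1/p}\big),\tag{2.4}$$

$$|f(b+s)-f(b)|\le C_K(|s|+|s|^p)\quad\text{for }|b|\le K.\tag{2.5}$$

For $\beta_j=0$, the existence result [7, Theorem 3.1] does not include $p\ge3$. A modification of its rescaling argument covers our setting.

**Proposition 2.1.** *Problem $(\mathrm P_\alpha)$ has a solution for all $\alpha>0$ and $\beta_j\ge0$.*

*Proof.* Along a minimizing sequence, $\|u_k'\|_{\mathcal M}$ and $\|y_{u_k}\|_{L^2(Q)}$ are bounded. Suppose that $\rho_k=\|u_k\|_{L^\infty}\to\infty$. Then a subsequence of $u_k/\rho_k$ converges uniformly to a constant vector $a\neq0$. The norm $\|f(y_{u_k})\|_{L^1(Q)}$ is bounded under (2.1), and by (2.4) it is $O(\rho_k^{1-2/p})$ under (2.2). Dividing (1.1) by $\rho_k$ and passing to the limit in distributions gives $\sum_ja_jg_j=0$, which is impossible.

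Hence $\{u_k\}$ is bounded in $BV(0,T)^m$. A subsequence converges in $L^2(0,T)^m$, and its limit is optimal by lower semicontinuity. ∎

Let $\bar u_\alpha$ denote any solution of $(\mathrm P_\alpha)$ and $\bar y_\alpha$ its state. We introduce two closed subsets $\mathcal R\subset\mathcal D$ of $L^2(Q)$:

- $\mathcal R$ is the closure of $\{y_u:u\in BV(0,T)^m\}$.
- $\mathcal D$ is the closure of the set of solutions obtained when the right-hand side of (1.1) is replaced by an arbitrary distributed control $v\in L^\infty(Q_\omega)$.

If $y$ is a solution of the second kind and $\xi\in C_c^\infty(Q_\omega)$, then so is $y+\xi$. Therefore

$$\mathcal D+L^2(Q_\omega)=\mathcal D.\tag{2.6}$$

In particular, $\mathcal D=L^2(Q)$ if $\Omega\setminus\omega$ is a null set.

**Proposition 2.2.** *As $\alpha\to0$, both $\min(\mathrm P_\alpha)$ and $\frac12\|\bar y_\alpha-y_d\|^2_{L^2(Q)}$ converge to $\frac12\operatorname{dist}(y_d,\mathcal R)^2$.*

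*Proof.* The claimed limit is a lower bound for both quantities. Given $u\in BV(0,T)^m$, put $u_\delta=u-\delta^{-1}\chi_{(T-\delta,T)}\int_0^Tu\,dt$. This control has mean zero, so
$$\limsup_{\alpha\to0}\,\min(\mathrm P_\alpha)\le\tfrac12\|y_{u_\delta}-y_d\|_{L^2(Q)}^2.$$
By (2.3), $y_{u_\delta}-y_u$ is bounded independently of $\delta$, and it vanishes for $t<T-\delta$. Let $\delta\to0$ and take the infimum over $u$. ∎

**Definition 2.3.** Let $\mathcal I_j$ be the smallest subset of $C^\infty(\omega_j)$ that contains $|g_j|$ and is closed under $(\theta,\vartheta)\mapsto\nabla\theta\cdot\nabla\vartheta$. Its countably many elements are called the *invariants* of $g_j$. The profile $g_j$ is *asymmetric* if the following two conditions hold.

(a) The open set $\omega_j^*$ of points $x$ at which $\{\nabla\theta(x):\theta\in\mathcal I_j\}$ spans $\mathbb R^n$ is dense in $\omega_j$.

(b) If $B\subset\omega_j$ is a ball and $\sigma$ is an isometry of $\mathbb R^n$ with $\sigma(B)\subset\omega_j$ and $|g_j|\circ\sigma=|g_j|$ in $B$, then $\sigma$ is the identity.

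**Theorem 2.4.** *Consider the following statements.*

1. *For every $y_d\in L^2(Q)$ we have $\|\bar y_\alpha-y_d\|_{L^2(Q_\omega)}\to0$ as $\alpha\to0$.*
2. *$\mathcal R=\mathcal D$.*
3. *Condition (2.2) holds and every $g_j$ is asymmetric.*

*Then $2\Rightarrow1\Rightarrow3$, and if 3 fails, $\mathcal R$ is nowhere dense in $\mathcal D$. The implication $3\Rightarrow2$ holds under either of the following assumptions.*

(R1) *Each $g_j$ is real analytic in $\omega_j$.*

(R2) *Each $g_j|_{\omega_j}$ extends to a function in $C^\infty(\mathbb R^n)$, and $n\le2$ or $p<3$.*

## 3. Analysis of the Attainable States.

In this section we assume (2.2) and prove the implication $3\Rightarrow2$.

Two properties of the heat semigroup are needed. First, it is bounded and holomorphic on $L^1(\Omega)$; see [15]. By duality,

$$\|\partial_te^{t\Delta}\phi\|_\infty\le Ct^{-1}\|\phi\|_\infty\quad\forall t>0.\tag{3.1}$$

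Second, its kernel is nonnegative and dominated by the Gauss kernel $G_t$. Hence

$$|e^{t\Delta}\phi(x)-G_t*\phi(x)|\le\big(1-e^{t\Delta}1(x)\big)\|\phi\|_\infty,\tag{3.2}$$

where the factor in parentheses tends to zero as $t\to0$ for each $x\in\Omega$.

### 3.1. Impulses without tracking cost.

**Definition 3.1.** A function $\phi\in L^\infty(\Omega)$ is *admissible* if for all $w\in L^\infty(\Omega)$ and $\varepsilon>0$ there are $\tau\in(0,\varepsilon)$ and a step control on $(0,\tau)$ whose state $y$, starting from $w$, satisfies
$$\|y(\tau)-w-\phi\|_2+\|y\|_{L^2(\Omega\times(0,\tau))}<\varepsilon.$$
We denote by $\mathcal F$ the set of functions all of whose real multiples are admissible.

Concatenation of controls and the contraction property show that $\mathcal F$ is a vector space. It contains every bounded function that is an $L^2(\Omega)$ limit of its elements.

It also contains each $g_j$. Indeed, take $u_j=\lambda/\tau$ and set the other components equal to zero. By (2.3) the state is bounded on $(0,\tau)$ independently of $\tau$, and Duhamel's formula gives $y(\tau)\to w+\lambda g_j$ in $L^2(\Omega)$.

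**Lemma 3.2.** *Let $0=t_0<\dots<t_N=\tau$, $w\in L^\infty(\Omega)$, and $\phi_0,\dots,\phi_{N-1}\in\mathcal F$. Let $y$ solve the uncontrolled equation on each interval $(t_i,t_{i+1})$, with $y(0^-)=w$ and $y(t_i^+)=y(t_i^-)+\phi_i$. Then there are step controls whose states $y_k$, starting from $w$, satisfy $y_k\to y$ in $L^2(\Omega\times(0,\tau))$ and $y_k(\tau)\to y(\tau^-)$ in $L^2(\Omega)$.*

*Proof.* Let $N=1$. Take the control from Definition 3.1 on an interval $(0,\tau')$ with $\tau'<\varepsilon$, and continue it by zero. On $(0,\tau')$ both trajectories are small in $L^2$. Afterwards their distance is at most $\varepsilon+\|y(\tau')-y(0^+)\|_2$.

For general $N$, apply this on each interval with initial value $y(t_i^-)$ and concatenate the controls. By the contraction property the errors add up without amplification. ∎

The next lemma adapts the scaling argument of [10, 13]. The shape of the impulse may now vary with its duration, and the tracking cost has to be controlled. This is where $p>2$ is needed.

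**Lemma 3.3.** *Let $\{\phi_k\}\subset\mathcal F$ be bounded in $L^\infty(\Omega)$ and let $\delta_k\searrow0$. Define*

$$\zeta_k(s)=\begin{cases}e^{s\delta_k\Delta}\phi_k,&0<s\le1,\\ \big(e^{s\delta_k\Delta}-e^{(s-1)\delta_k\Delta}\big)\phi_k,&s>1,\end{cases}\qquad\psi_k=\int_0^\infty\zeta_k(s)^{\langle p\rangle}ds.$$

*Then $\{\psi_k\}$ is bounded in $L^\infty(\Omega)$, and all its weak accumulation points in $L^2(\Omega)$ belong to $\mathcal F$.*

*Proof.* From (3.1) we obtain
$$\|\zeta_k(s)\|_\infty\le C(1+s)^{-1},\tag{3.3}$$
which proves the boundedness. Pass to a subsequence with $\psi_k\rightharpoonup\psi$. Multiplying $\phi_k$ by $\lambda$ multiplies $\psi$ by $\lambda^{\langle p\rangle}$, so it suffices to show that $-\psi$ is admissible.

Fix $w\in L^\infty(\Omega)$ and $\tau\in(0,1)$. Put $M_k=(\kappa\delta_k)^{-1/p}$ and $z_k(t)=M_k\zeta_k(t/\delta_k)$. By (3.3) and $p>2$,

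$$\int_0^\infty\|z_k\|_\infty^p\,dt\le C,\qquad\int_0^\infty\|z_k\|_\infty^2\,dt\le CM_k^2\delta_k\to0,\qquad\|z_k(\tau)\|_\infty\to0.\tag{3.4}$$

Let $y_k$ be the trajectory that starts from $w$ and receives the impulses $M_k\phi_k$ at time $0$ and $-M_k\phi_k$ at time $\delta_k$. Then $w_k=y_k-z_k$ has no jumps and solves
$$\partial_tw_k-\Delta w_k+[f(z_k+w_k)-f(z_k)]=-f(z_k),\qquad w_k(0)=w.$$
By (2.3) and (3.4), $|w_k|\le K$ with $K$ independent of $k$ and $\tau$.

By (2.2), for every $\rho>0$ there is $C_\rho$ such that
$$|f(s+b)-\kappa s^{\langle p\rangle}|\le\rho|s|^p+C_\rho\quad\text{for }|b|\le K.$$
Since $\kappa M_k^p\delta_k=1$, Duhamel's formula gives
$$w_k(\tau)=e^{\tau\Delta}w-\int_0^{\tau/\delta_k}e^{(\tau-s\delta_k)\Delta}\zeta_k(s)^{\langle p\rangle}ds+R_k,\qquad\|R_k\|_\infty\le C\rho+C_\rho\tau.$$

For positive times the semigroup is norm continuous and compact on $L^2(\Omega)$. By (3.3) and dominated convergence, the integral therefore differs from $e^{\tau\Delta}\psi_k$ by a null sequence, and it converges strongly to $e^{\tau\Delta}\psi$. With (3.4) we conclude

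$$\limsup_{k\to\infty}\|y_k(\tau)-w+\psi\|_2\le\|(e^{\tau\Delta}-I)(w-\psi)\|_2+C(\rho+C_\rho\tau),$$
$$\limsup_{k\to\infty}\|y_k\|_{L^2(\Omega\times(0,\tau))}\le CK\sqrt\tau.$$

Choose first $\rho$, then $\tau$, then $k$, and apply Lemma 3.2. ∎

### 3.2. Generation of the invariants.

The set $\mathcal A=\{a\in L^\infty(\Omega):a\mathcal F\subset\mathcal F\}$ is an algebra with unit, closed under bounded almost everywhere convergence. Hence $\mathcal S=\{E\subset\Omega:\chi_E\in\mathcal A\}$ is a σ-algebra containing the null sets, and all bounded $\mathcal S$-measurable functions lie in $\mathcal A$. Conversely, each $a\in\mathcal A$ is $\mathcal S$-measurable, because $\chi_{\{a>c\}}$ is a bounded pointwise limit of polynomials in $a$.

**Lemma 3.4.** *If $\phi\in\mathcal F$, then $\phi^{\langle p\rangle}\in\mathcal F$ and $|\phi|$ is $\mathcal S$-measurable. In particular, $\omega_j\in\mathcal S$.*

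*Proof.* Take $\phi_k=\phi$ in Lemma 3.3. Then $\zeta_k(s)\to\chi_{(0,1]}(s)\phi$ in $L^2(\Omega)$, and (3.3) yields $\psi_k\to\phi^{\langle p\rangle}$.

For any $\psi\in\mathcal F$, the quotients $t^{-1}\big((\phi+t\psi)^{\langle p\rangle}-\phi^{\langle p\rangle}\big)$ thus belong to $\mathcal F$. They converge uniformly to $p|\phi|^{p-1}\psi$ as $t\to0$. Hence $|\phi|^{p-1}\in\mathcal A$. ∎

**Proposition 3.5.** *Every invariant of $g_j$ is $\mathcal S$-measurable.*

*Proof.* Write $g=g_j$. By Lemma 3.4 and polarization it suffices to show that if $\theta\in C^\infty(\omega_j)$ is $\mathcal S$-measurable, then so is $\gamma=|\nabla\theta|^2$.

For $0<\varepsilon<\frac12$ and $l=0,1,2,3$ put
$$c_{k,l}=\cos(k\theta+l\pi/2),\qquad\phi_{k,l}=(1+\varepsilon c_{k,l})g\in\mathcal F,\qquad\delta_k=k^{-2},$$
and let $\psi_{k,l}$ be the associated functions from Lemma 3.3. Fix $x\in\omega_j$ and $s>0$. We have $k\theta(x+\xi/k)-k\theta(x)\to\nabla\theta(x)\cdot\xi$ for each $\xi\in\mathbb R^n$. Hence (3.2) and dominated convergence give

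$$
\begin{aligned}
e^{s\delta_k\Delta}\phi_{k,l}(x)&=\int_{\mathbb R^n}G_s(\xi)\,\phi_{k,l}(x+\xi/k)\,d\xi+o(1)\\
&=g(x)\big(1+\varepsilon e^{-s\gamma(x)}c_{k,l}(x)\big)+o(1).
\end{aligned}
$$

By (3.3) we may integrate in $s$. Pointwise in $\omega_j$ this yields

$$\psi_{k,l}=g^{\langle p\rangle}\Big[\int_0^1\big(1+\varepsilon e^{-s\gamma}c_{k,l}\big)^pds+(\varepsilon c_{k,l})^{\langle p\rangle}\int_1^\infty\big(e^{-s\gamma}-e^{-(s-1)\gamma}\big)^{\langle p\rangle}ds\Big]+o(1).$$

Now sum over $l$. The second terms cancel because $c_{k,l+2}=-c_{k,l}$. For the first terms we use Taylor's formula together with $\sum_lc_{k,l}=0$ and $\sum_lc_{k,l}^2=2$. With $H(\gamma)=\int_0^1e^{-2s\gamma}ds$ we obtain

$$\limsup_{k\to\infty}\Big|\sum_{l=0}^3\psi_{k,l}-g^{\langle p\rangle}\big(4+p(p-1)\varepsilon^2H(\gamma)\big)\Big|\le C\varepsilon^3\quad\text{in }\omega_j,$$

where $C$ is independent of $x$ and $\varepsilon$.

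The four sequences are uniformly bounded. Take their weak limits along a common subsequence, add them, and multiply by $\chi_{\omega_j}\in\mathcal A$. The result is an element $\Psi_\varepsilon\in\mathcal F$ with
$$\big\|\Psi_\varepsilon-4g^{\langle p\rangle}-p(p-1)\varepsilon^2g^{\langle p\rangle}H(\gamma)\big\|_\infty\le C\varepsilon^3.$$
Since $g^{\langle p\rangle}\in\mathcal F$, dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ shows that $g^{\langle p\rangle}H(\gamma)\in\mathcal F$. By Lemma 3.4, both $|g|^pH(\gamma)$ and $|g|$ are $\mathcal S$-measurable. As $H$ is strictly decreasing, so is $\gamma$ measurable with respect to $\mathcal S$. ∎

### 3.3. Approximation of distributed controls.

Fix $j$. Under (R1) put $\hat\omega=X=\omega_j$. Under (R2) let $\hat g$ be a smooth extension of $g_j|_{\omega_j}$, and put $\hat\omega=\{\hat g\ne0\}$ and $X=\bar\omega_j\cap\hat\omega$. In this case we use the invariants of $\hat g$ on $\hat\omega$, whose restrictions to $\omega_j$ form $\mathcal I_j$.

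Write $x\sim x'$ if all invariants agree at $x$ and $x'$, and define
$$Z=\{x\in\omega_j:x\sim x'\text{ for some }x'\in X\setminus\{x\}\}.$$
The following argument is modeled on Cartan's method of equivalence; cf. [14].

**Lemma 3.6.** *Let $g_j$ be asymmetric. Then $Z$ is a null set under (R1), and $\omega_j\setminus Z$ is dense in $\omega_j$ under (R2).*

*Proof.* Consider the countably many triples $(\Theta,B,B')$ with the following properties: $\Theta$ is an $n$-tuple of invariants, $B\subset\omega_j$ and $B'\subset\hat\omega$ are disjoint balls with rational centers and radii, $\Theta$ maps each of them diffeomorphically onto its image, and $\Theta(B)\subset\Theta(B')$. For each triple set
$$\sigma=(\Theta|_{B'})^{-1}\circ\Theta|_B,\qquad E=\{x\in B:\sigma(x)\in X,\ \sigma(x)\sim x\}.$$

These sets cover $Z\cap\omega_j^*$. Indeed, let $x\in\omega_j^*$ and $x\sim x'\in X\setminus\{x\}$. Choose $\Theta$ with $D\Theta(x)$ invertible. The entries of $D\Theta\,D\Theta^T$ are invariants, so $D\Theta(x')$ is invertible too. The inverse function theorem provides $B\ni x$ and $B'\ni x'$.

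Each $E$ is relatively closed in $B$. Suppose that it contains a ball $B_0$. The open set $\sigma(B_0)\subset\bar\omega_j$ meets $\omega_j$, so after shrinking $B_0$ we have $\sigma(B_0)\subset\omega_j$. In $B_0$,
$$(D\Theta\circ\sigma)D\sigma=D\Theta,\qquad(D\Theta\,D\Theta^T)\circ\sigma=D\Theta\,D\Theta^T.$$
Therefore $D\sigma\,D\sigma^T=I$, and $\sigma|_{B_0}$ is the restriction of an isometry. This isometry preserves $|g_j|$ and is not the identity, contrary to (b).

Thus all sets $E$ are nowhere dense, and by (a) so is $\omega_j\setminus\omega_j^*$. Baire's theorem gives the assertion under (R2).

Under (R1), each $E$ lies in the zero set of a nontrivial analytic function $\theta\circ\sigma-\theta$ on $B$. In each component of $\omega_j$, the complement of $\omega_j^*$ lies in the zero set of a nontrivial analytic function $\det D\Theta$. All these sets are null. ∎

**Theorem 3.7.** *If (2.2) holds, all profiles are asymmetric, and (R1) or (R2) is satisfied, then $\mathcal R=\mathcal D$.*

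*Proof.* By density and (2.3), it suffices to show that $y\in\mathcal R$ whenever $y$ is the solution for a finite sum
$$v(x,t)=\sum_ia_i(t)\phi_i(x),\qquad a_i\in C[0,T],\tag{3.5}$$
with $\phi_i\in C_c(\omega)$.

*Step 1. If all $\phi_i$ in (3.5) belong to $\mathcal F$, then $y\in\mathcal R$.* Let $y_k$ be the trajectory with impulses $\int_{t_l}^{t_{l+1}}v\,dt\in\mathcal F$ at the times $t_l=lT/k$. By Lemma 3.2, $y_k\in\mathcal R$. Let $z_k$ and $z$ be the responses of the linear heat equation, starting from zero, to these impulses and to $v$.

All these functions are uniformly bounded. Since $t\mapsto e^{t\Delta}\phi_i$ is uniformly continuous in $L^2(\Omega)$, we have $\sup_t\|z_k(t)-z(t)\|_2\to0$. Gronwall's lemma, applied to
$$y_k(t)-y(t)=z_k(t)-z(t)-\int_0^te^{(t-s)\Delta}\big(f(y_k)-f(y)\big)\,ds,$$
gives $y_k\to y$ in $L^2(Q)$.

*Step 2. The case (R1).* The map $\Lambda=(\theta)_{\theta\in\mathcal I_j}$ from $\omega_j$ into a countable product of real lines is continuous, and it is $\mathcal S$-measurable by Proposition 3.5. For compact $K\subset\omega_j$, the set $\Lambda^{-1}(\Lambda(K))$ therefore belongs to $\mathcal S$. It differs from $K$ by a subset of the null set $Z$.

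Hence $\mathcal S$ contains all measurable subsets of $\omega_j$. Every $\phi\in C_c(\omega_j)$ then satisfies $\phi=(\phi/g_j)g_j\in\mathcal F$, and Step 1 applies.

*Step 3. The case (R2).* We first show that every ball $V\subset\omega_j$ carries a nonnegative element of $\mathcal F$ with integral one. Take $x\in V\setminus Z$. The set
$$K=\{x'\in\bar\omega_j\setminus V:|\hat g(x')|\ge|g_j(x)|/2\}$$
is a compact subset of $X$ containing no point equivalent to $x$. Thus there are invariants $\theta_1=|\hat g|,\theta_2,\dots,\theta_d$ and $0<\eta<|g_j(x)|/2$ such that $\max_i|\theta_i-\theta_i(x)|\ge\eta$ on $K$. The set
$$E=\{x'\in\omega_j:\max_i|\theta_i(x')-\theta_i(x)|<\eta\}$$
is a neighborhood of $x$, is contained in $V$, and belongs to $\mathcal S$. A multiple of $\chi_Eg_j$ has the required properties.

Using grids of small cubes, we can now find $\phi_{i,k}\in\mathcal F$ that converge weakly* to $\phi_i$ as measures, are bounded in $L^1(\Omega)$, and are supported in a fixed compact subset of $\omega$. Let $v_k$ be the corresponding sums (3.5). Their states $y_k$ belong to $\mathcal R$ by Step 1.

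We use the estimate
$$\|e^{t\Delta}\phi\|_p\le Ct^{-\frac n2(1-\frac1p)}\|\phi\|_1,\tag{3.6}$$
whose time singularity is integrable by (R2). For fixed $t>0$, the functions $e^{t\Delta}(\phi_{i,k}-\phi_i)$ are uniformly bounded and tend to zero pointwise. Hence
$$z_k(t)=\int_0^te^{(t-s)\Delta}(v_k-v)(s)\,ds\to0\quad\text{in }L^\infty(0,T;L^p(\Omega)).$$
The function $d_k=y_k-y-z_k$ vanishes initially and solves
$$\partial_td_k-\Delta d_k+[f(y_k)-f(y+z_k)]=f(y)-f(y+z_k).$$
By (2.5), the right-hand side tends to zero in $L^\infty(0,T;L^1(\Omega))$. Now (2.3) and (3.6) give $d_k\to0$ in $L^\infty(0,T;L^p(\Omega))$. Thus $y_k\to y$ in $L^2(Q)$. ∎

## 4. Obstructions to Tracking.

Neither (R1) nor (R2) is used in this section.

**Proposition 4.1.** *Suppose that (2.1) holds or that some $g_j$ is not asymmetric. Then there are $\xi_k\in C_c^\infty(Q_\omega)$ with $\|\xi_k\|_{L^2(Q)}=1$ such that*
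$$|(y,\xi_k)_Q|\le\frac Ck\big(1+\|y\|^2_{L^2(Q)}\big)\quad\forall y\in\mathcal R,\ k\ge1.\tag{4.1}$$

*Proof.* It is enough to consider $y=y_u$. In each case the functions $\xi_k$ constructed below have norms bounded away from zero, so they can be normalized afterwards.

*Case 1. Condition (2.1) holds.* Choose $0\neq\phi\in C_c^\infty(\omega_1)$ with $(\phi,g_1)=0$. Then
$$\frac d{dt}(y,\phi)=(y,\Delta\phi)-(f(y),\phi).$$
Hence the $W^{1,1}(0,T)$ norm of $(y,\phi)$ is at most $C(1+\|y\|^2_{L^2(Q)})$. Take $\xi_k=\chi(t)\sin(kt)\phi(x)$ with $0\ne\chi\in C_c^\infty(0,T)$ and integrate by parts.

*Case 2. Condition (b) fails for $g_j$.* After shrinking $B$ we have $B\cap\sigma(B)=\emptyset$ and $g_j\circ\sigma=\varsigma g_j$ in $B$, with a constant $\varsigma\in\{\pm1\}$. Since $f$ is odd and monotone, $d=y-\varsigma\,y\circ\sigma$ solves $\partial_td-\Delta d+cd=0$ in $B\times(0,T)$ with $c\ge0$.

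Let $0\neq\chi\in C_c^\infty(B\times(0,T))$. Testing with $\chi^2d$ gives $\|\chi\nabla d\|_{L^2}\le C\|y\|_{L^2(Q)}$. Put $\zeta_k=\chi\sin(kx_1)$ and $\xi_k=\zeta_k-\varsigma\,\zeta_k\circ\sigma^{-1}$. Then $(y,\xi_k)_Q=(d,\zeta_k)_Q$, and integration by parts in $x_1$ yields (4.1).

*Case 3. Condition (a) fails for $g_j$.* On some nonempty open subset of $\omega_j$, the maximal rank $r$ of the gradients of the invariants is less than $n$. Near a point of rank $r$, choose $r$ invariants $s_1,\dots,s_r$ with independent gradients. Complete them to coordinates $s=(s_1,\dots,s_n)$ ranging over a small cube $W$.

By maximality of $r$, every invariant depends only on $s_1,\dots,s_r$ in $W$. In these coordinates
$$\Delta=\sum_{i,k}\partial_i(a^{ik}\partial_k)+\sum_ib^i\partial_i,\qquad a^{ik}=\nabla_xs_i\cdot\nabla_xs_k.$$
For $i,k\le r$ the coefficient $a^{ik}$ is itself an invariant. Thus
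$$\partial_lg_j=0\quad\text{and}\quad\partial_la^{ik}=0\qquad\text{for }i,k\le r<l.\tag{4.2}$$

As $u_jg_j-f(y)\in L^2(0,T;H^1(W))$, interior regularity allows us to differentiate the state equation. For $l>r$ the control drops out, and $v_l=\partial_ly$ satisfies

$$\partial_tv_l-\sum_{i,k}\partial_i(a^{ik}\partial_kv_l)+f'(y)v_l=\sum_{i,k}(\partial_la^{ik})\partial_i\partial_ky+\sum_ib^i\partial_iv_l+\sum_kd_l^k\partial_ky$$

with smooth coefficients $d_l^k$. By (4.2), the first sum on the right only contains first derivatives of $v=(v_l)_{l>r}$.

Fix $0\ne\chi\in C_c^\infty(W\times(0,T))$ with $0\le\chi\le1$. With norms in $L^2(W\times(0,T))$, set
$$D=\|\chi^2\nabla v\|,\qquad V=\|\chi v\|,\qquad Y=\|y\|.$$
Test with $\chi^4v_l$ and sum over $l>r$. We discard the nonnegative term containing $f'$ and integrate by parts in the last sum. This gives
$$D^2\le C\big(V^2+DV+Y(D+V)\big),$$
and hence $D\le C(V+Y)$. On the other hand,
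$$V^2=-\sum_{l>r}\int y\,\partial_l(\chi^2v_l)\,ds\,dt\le CY(D+V)\le CY(V+Y).$$
Therefore $V\le CY$, with $C$ independent of $u$. Take $\xi_k=\chi\sin(ks_n)\,|\det(\partial s/\partial x)|$ and integrate by parts in $s_n$. ∎

*Proof of Theorem 2.4.* The implication $3\Rightarrow2$ is Theorem 3.7.

Assume 2. By (2.6), the function equal to $y_d$ in $Q_\omega$ and to $\bar y_\alpha$ elsewhere belongs to $\mathcal D=\mathcal R$. Hence
$$\|\bar y_\alpha-y_d\|^2_{L^2(Q_\omega)}\le\|\bar y_\alpha-y_d\|^2_{L^2(Q)}-\operatorname{dist}(y_d,\mathcal R)^2,$$
and Proposition 2.2 gives 1.

Assume that 3 fails. For $y\in\mathcal R$ and $\rho>0$, the function $y+\rho\xi_k$ lies in $\mathcal D$ by (2.6). By (4.1) it does not lie in $\mathcal R$ for large $k$. So the closed set $\mathcal R$ is nowhere dense in $\mathcal D$.

Finally, let $y^0$ be the uncontrolled state and take $y_d=y^0+\xi_k$. From $J_\alpha(\bar u_\alpha)\le J_\alpha(0)$ we get $\|\bar y_\alpha\|_{L^2(Q)}\le\|y^0\|_{L^2(Q)}+2$. Then (4.1) gives, for all $\alpha>0$,
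$$\|\bar y_\alpha-y_d\|_{L^2(Q_\omega)}\ge(y_d-\bar y_\alpha,\xi_k)_Q\ge1-C/k.$$
Thus 1 fails. ∎

**Remark 4.2.** For the targets used in the last step, the zero control has tracking error $1$ and distributed controls achieve error $0$. When statement 3 fails, there are therefore targets for which the amplitudes $u_j$ are almost useless.

## 5. Convergence Rates.

In this section (2.2) holds, and we set
$$\mu=\frac{4p-2}{p-2}.$$
Asymmetry of the profiles is not required.

**Theorem 5.1.** *Assume that $g_j\in H_0^1(\Omega)$ and $\Delta g_j\in L^\infty(\Omega)$ for all $j$. Let $y_d$ be a bounded weak solution of*
$$\partial_ty_d-\Delta y_d+f(y_d)=r$$
*with zero boundary values. Suppose that $r\in L^\infty(Q)\cap C([0,T];L^2(\Omega))$ and that $r(t)\notin\operatorname{span}\{g_1,\dots,g_m\}$ for some $t$. Then there are $c,\varepsilon_0>0$ with the following property.*

*If $\|y_u-y_d\|_{L^2(Q)}\le\varepsilon$ with $0<\varepsilon<\varepsilon_0$, then there are at least $c/\varepsilon$ disjoint intervals on each of which $u$ has variation at least $c\,\varepsilon^{-3p/(p-2)}$. In particular, $\|u'\|_{\mathcal M}\ge c^2\varepsilon^{-\mu}$.*

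*Consequently, there is $c'>0$ such that for small $\alpha$*
$$\min(\mathrm P_\alpha)\ge c'\alpha^{\frac{p-2}{3p-3}}.\tag{5.1}$$

*Proof.* Choose $\phi\in C_c^\infty(\Omega)$ orthogonal to all $g_j$ and an interval $I$ on which $(r(t),\phi)\ge1$. Put $\ell=K\varepsilon$. The parameters $K\ge1$ and $\eta\in(0,1)$ are fixed in Step 2, and until then the constants $C$ do not depend on them. We take $\varepsilon_0$ so small that $\ell$ is small.

*Step 1. Localization.* The interval $I$ contains at least $|I|/(4\ell)$ disjoint intervals of length $2\ell$. On at least half of them, $\int\|y_u-y_d\|_2^2\,dt\le C\varepsilon^2\ell$. In the first half of such an interval choose $t_0$ with $\|y_u(t_0)-y_d(t_0)\|_2\le C\varepsilon$, and shift time so that $t_0=0$.

Let $y_d+e$ be the solution on $(0,\ell)$ with control $u$ and $e(0)=0$. By the contraction property,
$$\int_0^\ell\|e\|_2^2\,dt\le CK^{-2}\ell^3.\tag{5.2}$$
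Put $U(t)=\int_0^tu\,ds$, $U\cdot g=\sum_jU_jg_j$, and $w=e-U\cdot g$. Then $w$ has zero initial and boundary values, and
$$\partial_tw-\Delta w+f(y_d+e)-f(y_d)=U\cdot\Delta g-r.\tag{5.3}$$

*Step 2. The control is large somewhere.* Let $t_1$ be the largest $t\le\ell$ with $\int_0^t|U|^p\,ds\le\eta^p\ell$. Hölder's inequality gives $\int_0^{t_1}|U|\,ds\le\eta\ell$. Insert $\pm f(y_d+U\cdot g)$ in (5.3). Then (2.3) and (2.5) give
$$\|w(t)\|_\infty\le C\int_0^t(1+|U|+|U|^p)\,ds\le C\ell\quad\text{for }t\le t_1.\tag{5.4}$$
Consequently $|f(y_d+e)-f(y_d)|\le C(\ell+|U|+|U|^p)$ on $(0,t_1)$. Testing (5.3) with $\phi$ we obtain
$$(e(t),\phi)=(w(t),\phi)\le-t+C(\ell+\eta)\ell\quad\text{for }t\le t_1.$$

Fix $\eta$ with $C\eta\le1/8$ and let $C\ell\le1/8$. If $t_1=\ell$, then $|(e,\phi)|\ge\ell/4$ on $(\ell/2,\ell)$. We fix $K$ so large that this contradicts (5.2). Hence $t_1<\ell$ and
$$\int_0^{t_1}|U|^p\,dt=\eta^p\ell.$$
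The profiles are linearly independent, so (5.2) and (5.4) also give $\int_0^{t_1}|U|^2dt\le C\ell^3$. With $M=\max_{[0,t_1]}|U|$ and $S=\|u\|_{L^\infty(0,\ell)}$ we infer
$$\eta^p\ell\le CM^{p-2}\ell^3,\qquad M^3\le3\int_0^{t_1}|U|^2|u|\,dt\le CS\ell^3.$$
Thus $S\ge c\,\ell^{-3p/(p-2)}$.

*Step 3. The control cannot remain large.* Suppose that the variation of $u$ on $(0,\ell)$ is at most $S/2$. Then $u\cdot\nu\ge S/3$ on $(0,\ell)$ for some unit vector $\nu$. Fix $\phi_j\in C_c^\infty(\Omega)$ with $(g_i,\phi_j)=\delta_{ij}$, and test the equation for $e$ with $\sum_j\nu_j\phi_j$. By (2.5),
$$\frac{St}3\le C\|e(t)\|_2+C\int_0^\ell\big(1+\|e\|_2+\|e\|_p^p\big)\,ds.$$
By (2.4), $|e|\le CS^{1/p}$. By (5.2), there is $t\in(\ell/2,\ell)$ with $\|e(t)\|_2\le C\ell$. For this $t$ we get
$$S\ell\le C\ell+CS^{1-2/p}\ell^3.$$
So $S\le C$, which contradicts Step 2 for small $\ell$. The variation therefore exceeds $S/2$ on each of the intervals selected in Step 1, as claimed.

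To prove (5.1), take $\varepsilon=\alpha^{(p-2)/(6p-6)}$, so that $\varepsilon^2=\alpha\varepsilon^{-\mu}$. For every control, either the tracking error exceeds $\varepsilon$ or $\alpha\|u'\|_{\mathcal M}\ge c^2\varepsilon^2$. ∎

The exponents are already attained for a stationary target. Below, $\asymp$ denotes two-sided bounds with constants independent of the small parameter.

**Theorem 5.2.** *Let $f(s)=s^{\langle p\rangle}$ with $p>2$, $m=1$, and $\beta_1=0$. Let $g_1=g$ be a positive first Dirichlet eigenfunction, $-\Delta g=\lambda g$, and take $y_0=g$ and $y_d(x,t)=g(x)$. Then, as $\alpha\to0$,*

$$\min(\mathrm P_\alpha)\asymp\alpha^{\frac{p-2}{3p-3}},\qquad\|\bar y_\alpha-y_d\|_{L^2(Q)}\asymp\alpha^{\frac{p-2}{6p-6}},\qquad\|\bar u_\alpha'\|_{\mathcal M}\asymp\alpha^{-\frac{2p-1}{3p-3}}.$$

*Proof.* Theorem 5.1 applies with $r=\lambda g+g^p$. For the upper bound, let $\ell=T/N$ with a large integer $N$, and put $M=\ell^{-2/(p-2)}$.

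Define an $\ell$-periodic function $a$ as follows. It decreases linearly from $1$ to $-M$ on $[0,\delta]$, returns linearly to $1$ on $[\delta,2\delta]$, and equals $1$ on $[2\delta,\ell]$. We determine $\delta$ from
$$0=\int_0^\ell a^{\langle p\rangle}dt=\ell-2\delta-2\delta\,\frac{M^{p+1}-1}{(p+1)(M+1)}.$$
Then $\delta\asymp\ell M^{-p}$, and $b(t)=\int_0^ta^{\langle p\rangle}ds$ satisfies $|b|\le C\ell$. Moreover,
$$\int_0^T|a|^pdt\le C,\qquad\int_0^T|a-1|^2dt\le CM^{2-p}=C\ell^2.\tag{5.5}$$
The step function $u=a'+\lambda$ satisfies
$$\|u'\|_{\mathcal M}\le CNM/\delta\le CM^{p+1}\ell^{-2}=C\ell^{-\mu}.$$

The function $\hat y=ag-bg^p$ has the initial and boundary values of $y_u$, and
$$\partial_t\hat y-\Delta\hat y+f(\hat y)-ug=\lambda(a-1)g+[f(\hat y)-f(ag)]+b\,\Delta(g^p).$$
The bracket is bounded by $C\ell(1+|a|^{p-1})$. By (5.5), the first two terms on the right are therefore $O(\ell)$ in $L^1(0,T;L^2(\Omega))$. The last one is $O(\ell)$ in $L^2(0,T;H^{-1}(\Omega))$. The energy estimate and the monotonicity of $f$ give $\|y_u-\hat y\|_{L^2(Q)}\le C\ell$. With (5.5) it follows that $\|y_u-y_d\|_{L^2(Q)}\le C\ell$.

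Hence $\min(\mathrm P_\alpha)\le C(\ell^2+\alpha\ell^{-\mu})$. Choosing $\ell\asymp\alpha^{(p-2)/(6p-6)}$ proves the three upper bounds. The lower bound for the optimal value is (5.1). By Theorem 5.1, the upper bound for the tracking error implies the lower bound for the variation, and conversely. ∎

**Remark 5.3.** For $p=3$ the three orders are $\alpha^{1/6}$, $\alpha^{1/12}$, and $\alpha^{-5/6}$. If $\bar u_\alpha$ is a step function, it then has at least $c\,\alpha^{-1/12}$ jumps, although the target does not depend on time.

## 6. Examples.

### 6.1. Example 1: One and two spatial dimensions.

Characteristic functions, which are the profiles used in [7, Section 7], violate both conditions of Definition 2.3.

For $n=1$, failure of (a) means that the profile is constant on an interval, so (b) implies (a). Every smooth, positive, strictly monotone profile is thus asymmetric.

For $n=2$, condition (a) is equivalent to
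$$\det\big(\nabla g,\nabla|\nabla g|^2\big)\ne0\quad\text{on a dense set.}$$
Indeed, suppose that the determinant vanishes on an open set. On a smaller one, either $g$ is constant or $|\nabla g|^2$ is a smooth function of $g$. All invariants are then functions of $g$ there.

Here (b) no longer implies (a). Take $g=1+\operatorname{dist}(\cdot,\Gamma_0)$ in a thin strip on one side of an arc $\Gamma_0$ with positive, strictly monotone curvature. Then $|\nabla g|=1$, so (a) fails. An isometry as in (b) preserves the level curves and their curvature, and is therefore the identity.

### 6.2. Example 2: One control that tracks all targets.

Let $h(x)=\sum_{l=1}^ne^{lx_l}$.

**Proposition 6.1.** *Let (2.2) hold and $m=1$. Then $\mathcal R=L^2(Q)$ for $g_1=h$. Moreover, the functions $g\in C^\infty(\mathbb R^n)$ for which the profile $g|_\Omega$ gives $\mathcal R=L^2(Q)$ form a dense $G_\delta$ set.*

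*Proof.* Let $g=q+\varepsilon h$ with a polynomial $q$ and $\varepsilon\neq0$. The set $\omega=\{x\in\Omega:g(x)\ne0\}$ has full measure in $\Omega$.

We check (b). An identity $g\circ\sigma=\pm g$ on a ball extends to $\mathbb R^n$. Write $\sigma(x)=Rx+b$. Exponentials $e^{\xi\cdot x}$ with distinct $\xi$ are linearly independent over the polynomials, so $R^T$ permutes the vectors $le_l$, where $e_l$ are the unit vectors. Their lengths are distinct, whence $R=I$. Then $e^{lb_l}=\pm1$, and so $b=0$.

For (a), define
$$\theta_1[g]=g,\qquad\theta_{k+1}[g]=\nabla g\cdot\nabla\theta_k[g],\qquad W[g]=\det\big(\partial_l\theta_k[g]\big)_{k,l=1}^n.$$
Up to locally constant signs, the $\theta_k[g]$ are invariants. By induction,
$$\theta_k[h]=(k-1)!\sum_ll^{2k-2}e^{klx_l}.$$
Thus $W[h](0)=\det(k!\,l^{2k-1})\neq0$ by Vandermonde's formula. The number $W[q+\varepsilon h](0)$ is a polynomial in $\varepsilon$ with leading coefficient $W[h](0)$. By analyticity, (a) holds for $h$, and it holds for $q+\varepsilon h$ for all but finitely many $\varepsilon$.

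Theorem 2.4 gives $\mathcal R=L^2(Q)$ for these profiles, which are dense in $C^\infty(\mathbb R^n)$. Finally, let $\{y_i\}$ be dense in $L^2(Q)$. By (2.3), the sets
$$\{g:\|y_u-y_i\|_{L^2(Q)}<1/k\text{ for some }u\}$$
are open. Their intersection over $i$ and $k$ is the set in question. ∎

### 6.3. Example 3: A smooth profile in three dimensions.

The restriction in (R2) is necessary. The proof uses the capacity argument from the theory of removable singularities; cf. [3].

**Proposition 6.2.** *Let $n=3$, $m=1$, and $f(s)=s^{\langle p\rangle}$ with $p\ge3$. There is $g\in C^\infty(\mathbb R^3)$ with $g\ge1$ which is asymmetric in $\omega=\Omega$ and for which $\mathcal R\neq\mathcal D$.*

*Proof.* *Step 1. A dense family of small balls.* Fix a ball $B$ and a vector $b$ such that $B$ and $B+b$ are disjoint subsets of $\Omega$. Logarithmic cutoffs provide nonnegative test functions that equal $1$ near a given point and have arbitrarily small norm in $W^{2,3/2}(\mathbb R^3)$.

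Running through a dense sequence of points, we can therefore choose inductively balls $B_i=B(x_i,r_i)\Subset\Omega$, with disjoint closures and dense union, together with nonnegative test functions $\rho_i$. We arrange that $\rho_i\ge1$ on $B_i\cup(B_i-b)$ and that $\sum_i\|\rho_i\|_{W^{2,3/2}}$ is as small as we wish.

Let $0\le\chi\le1$ be a nonzero element of $C_c^\infty(B)$. Let $F:\mathbb R\to[0,1]$ be smooth, with $F=1$ on $(-\infty,\frac12]$ and $F=0$ on $[1,\infty)$. Then $\phi=\chi F(\sum_i\rho_i)$ is nonzero and vanishes on all sets $B_i$ and $B_i-b$. By the Sobolev embedding, $\phi\in W^{2,3/2}\cap W^{1,3}$.

*Step 2. The profile.* Put $g=1$ outside the balls and
$$g=1+\varepsilon_ie^{L_i},\qquad L_i=\lambda h-\big(r_i^2-|x-x_i|^2\big)^{-1}\qquad\text{in }B_i.$$
At a point of $B_i$ where $W[h]\ne0$, the number $W[L_i]$ is a nonzero polynomial in $\lambda$. We can thus choose $\lambda\neq0$ with $W[L_i]\not\equiv0$ for all $i$. Afterwards we choose $\varepsilon_i>0$ so small that $g\in C^\infty(\mathbb R^3)$.

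In $B_i$, the functions $\theta_k[L_i]$ are smooth functions of invariants of $g$, by the chain rule. Since $W[L_i]$ is analytic, (a) follows.

Let $\sigma$ be as in (b). After shrinking, its ball lies in some $B_i$ and is mapped into some $B_{i'}$. Then $h-h\circ\sigma$ is a rational function there. Linear independence of the exponentials gives $h=h\circ\sigma$, and $\sigma$ is the identity as in Proposition 6.1.

*Step 3. A bound for all states.* For $x\in B$ let $d(x,t)=y_u(x,t)-y_u(x+b,t)$. Kato's inequality gives
$$\partial_t|d|-\Delta|d|+2^{1-p}|d|^p\le|u|\,|g-g(\cdot+b)|.$$
The right-hand side vanishes wherever $\phi\ne0$. Take $0\neq\eta\in C_c^\infty(0,T)$ with $0\le\eta\le1$, and test with $(\phi\eta)^{2p'}$, where $p'=p/(p-1)\le3/2$. Since $(2p'-2)p=2p'$, Young's inequality yields
$$\int|d|^p(\phi\eta)^{2p'}dx\,dt\le C\int_B\big(1+|\Delta\phi|+|\nabla\phi|^2\big)^{p'}dx<\infty,$$
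with a bound independent of $u$. By Fatou's lemma it holds for all elements of $\mathcal R$. Hence $\mathcal R\ne L^2(Q)=\mathcal D$. ∎

## REFERENCES

[1] A. Agrachev and A. Sarychev, *Navier–Stokes equations: controllability by means of low modes forcing*, J. Math. Fluid Mech., 7 (2005), pp. 108–152.

[2] J. Apraiz, J. A. Bárcena-Petisco, and J. Muñoz-Matute, *Tracking controllability on moving targets for parabolic equations*, arXiv:2603.28449, 2026.

[3] P. Baras and M. Pierre, *Singularités éliminables pour des équations semi-linéaires*, Ann. Inst. Fourier, 34 (1984), pp. 185–206.

[4] R. Buffe, A. Duca, and H. Parada, *Saturation on compact manifolds via Stone-Weierstrass type theorem, and forced nonlinear PDEs*, arXiv:2610.29914, 2026.

[5] R. Buffe, A. Duca, and H. Parada, *Saturating spaces for the squared-gradient nonlinearity on compact Riemannian manifolds via Nash embeddings*, arXiv:2610.29952, 2026.

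[6] M. Caponigro, R. Ghezzi, B. Piccoli, and E. Trélat, *Regularization of chattering phenomena via bounded variation control*, arXiv:1303.5796, 2013.

[7] E. Casas, F. Kruse, and K. Kunisch, *Optimal control of semilinear parabolic equations by BV-functions*, SIAM J. Control Optim., 55 (2017), pp. 1752–1788.

[8] A. Duca and V. Nersesyan, *Bilinear control and growth of Sobolev norms for the nonlinear Schrödinger equation*, J. Eur. Math. Soc., 27 (2025).

[9] A. Duca, E. Pozzoli, and C. Urbani, *On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories*, arXiv:2407.10521, 2024.

[10] N. E. Glatt-Holtz, D. P. Herzog, and J. C. Mattingly, *Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations*, Ann. PDE, 4 (2018); arXiv:1706.01997.

[11] V. Jurdjevic and I. Kupka, *Polynomial control systems*, Math. Ann., 272 (1985), pp. 361–368.

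[12] H. Kwakernaak and R. Sivan, *The maximally achievable accuracy of linear optimal regulators and linear optimal filters*, IEEE Trans. Automat. Control, 17 (1972), pp. 79–86.

[13] V. Nersesyan, *Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension*, Math. Control Relat. Fields, 11 (2021); arXiv:1901.04890.

[14] P. J. Olver, *Equivalence, invariants, and symmetry*, Cambridge University Press, Cambridge, 1995.

[15] E.-M. Ouhabaz, *Gaussian estimates and holomorphy of semigroups*, Proc. Amer. Math. Soc., 123 (1995), pp. 1465–1474.

[16] M. Rissel and M. Tucsnak, *Approximate tracking controllability of systems with quadratic nonlinearities*, arXiv:2511.12634, 2025.

[17] F. Tröltzsch, *Optimal control of partial differential equations: Theory, methods and applications*, Graduate Studies in Mathematics 112, American Mathematical Society, Providence, 2010.
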